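\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A short proof for the computation of $\eps$-saddle points in stochastic games with the risk-sensitive average criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Chen, Guo, Guo and Zhang proved that an explicit number of iterations produces an $\eps$-saddle point of a finite irreducible zero-sum game with the risk-sensitive average criterion, provided that the risk-sensitive parameter is small. This paper gives a short, self-contained proof of their theorem, with the same hypotheses and the same number of iterations. One player follows the solution of the Shapley equation, the other follows the iterates, and the play is stopped at a reference state. The theorem follows by reading one stopping inequality at two times. The same inequality also gives an explicit number of iterations for every positive risk-sensitive parameter.

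\section{Introduction}

In a zero-sum stochastic game in the sense of Shapley \cite{S53}, two opponents jointly control a Markov chain. The risk-sensitive average criterion, which for one player goes back to Howard and Matheson \cite{HM72}, evaluates their policies by the growth rate of the expected exponential of the accumulated cost.

Saddle points for this criterion were obtained by Basu and Ghosh \cite{BG14} on countable state spaces, by B\"auerle and Rieder \cite{BR17} on Borel spaces, and by Ghosh et al.\ \cite{GGPP23} for unbounded costs. Chen, Guo, Guo and Zhang \cite{CGGZ} took up their computation in finite irreducible games. They first approximate the value, and then insert the approximation into a value iteration that is frozen at a reference state. Their main theorem \cite[Theorem 4.1]{CGGZ} applies when the risk-sensitive parameter $\theta$ is below an explicit threshold. It says that, after an explicit number $N_\eps$ of steps, the iterate is within a factor $e^{\theta\eps}$ of the solution $h^*$ of the Shapley equation and yields an $\eps$-saddle point. Among related works, Akian et al.\ \cite{AGNT} analyze a damped relative value iteration for mean-payoff and entropy games. Anugu, Pang and Sassone \cite{APS} prove geometric convergence of one-player risk-sensitive versions of the reference-state iteration of Bertsekas \cite{B98}. These works treat different iterations, and the proof in \cite{CGGZ} is the only earlier proof of the theorem that we know.

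That proof introduces a second sequence of iterates, built with the exact value. It establishes monotonicity, a multistep contraction estimate, and upper and lower bounds for this sequence, and then transfers the result to the computed one. This takes six separate inductions. It also rests on a recursive formula for hitting probabilities, the nonlinear Krein--Rutman theorem, and a cited verification theorem.

Here we avoid all of these. First, we obtain $h^*$ from Brouwer's theorem and read off the approximation of the value (see Proposition \ref{prop-value} and Theorem \ref{thm-value}). Second, we compare $h^*$ directly with the computed iterate, by bounding both through one expectation under one pair of policies. This proves the main theorem and its corollary with unchanged constants (see Theorem \ref{thm-main} and Corollary \ref{cor-eta}). Third, as a supplement, we remove the restriction on $\theta$ (see Theorem \ref{thm-all}). The only outside results used are the minimax theorem for matrix games, Brouwer's theorem, and optional stopping at bounded times.

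The individual tools are known. Brouwer's theorem is a classical route to Perron eigenvectors \cite{DH53}, and bounding iterates by an eigenvector is standard; see \cite[Observation 4]{AGNT}. Comparing two games by taking one player's optimal action from each is the usual argument behind Shapley's contraction estimate \cite{S53}. For one player, the representation of $h^*$ by the exponential cost up to a hitting time appears in the work of Cavazos-Cadena and Fern\'andez-Gaucherand \cite{CF99}; see also \cite[Proposition 2.1]{APS}. The algorithms, the coefficient $\gamma$, and the statements of Theorems \ref{thm-value} and \ref{thm-main}, Proposition \ref{prop-saddle} and Corollary \ref{cor-eta} belong to \cite{CGGZ}. Our contribution is the proof of Theorem \ref{thm-main} and its extension in Theorem \ref{thm-all}.

Section 2 fixes the model. Section 3 treats the value, Section 4 proves the main theorem, and Section 5 deals with arbitrary $\theta$.

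\section{The game model}

The state space $E$ is finite, and $d:=|E|$. At a state $i$, players 1 and 2 choose actions $a$ and $b$ from nonempty finite sets $A(i)$ and $B(i)$. Player 1 pays $c(i,a,b)\in\mathbb{R}$ to player 2, and the next state is $j$ with probability $P(j|i,a,b)$. We write $X_n,A_n,B_n$ for the state and actions at time $n\ge0$, and $Y_n:=(X_0,A_0,B_0,\dots,X_n)$ for the history.

A policy $\pi=\{\pi_n\}$ of player 1 assigns to each history a distribution $\pi_n(\cdot|Y_n)$ on $A(X_n)$. It is stationary if this distribution is a fixed function of $X_n$. Policies $\sigma$ of player 2 are defined in the same way, and the two actions are drawn independently given $Y_n$. Let $\PP_i^{\pi,\sigma}$ and $\EE_i^{\pi,\sigma}$ be the resulting law and expectation when $X_0=i$. For a fixed $\theta>0$, the criterion is
\begin{equation}\label{J}
J(i,\pi,\sigma):=\limsup_{n\to\infty}\frac1{\theta n}\ln\EE_i^{\pi,\sigma}\Big[e^{\theta\sum_{t=0}^{n-1}c(X_t,A_t,B_t)}\Big].
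\end{equation}
The game has the value $J^*$ if $\inf_\pi\sup_\sigma J(i,\pi,\sigma)=\sup_\sigma\inf_\pi J(i,\pi,\sigma)=J^*(i)$ for every $i$. A pair $(\pi',\sigma')$ is then an \emph{$\eps$-saddle point} if
\[
J(i,\pi',\sigma)\le J^*(i)+\eps\quad\text{and}\quad J(i,\pi,\sigma')\ge J^*(i)-\eps\qquad\text{for all }i,\pi,\sigma .
\]

\section{On the approximation of the value}

Inequalities between functions on $E$ are pointwise, and $\|h\|:=\max_i|h(i)|$. For $h\ge0$ and distributions $\mu$ on $A(i)$ and $\nu$ on $B(i)$, put
\[
\LL^{\mu,\nu}h(i):=\sum_{a,b,j}\mu(a)\nu(b)e^{\theta c(i,a,b)}P(j|i,a,b)h(j),\qquad
\LL h(i):=\min_\mu\max_\nu\LL^{\mu,\nu}h(i).
\]
The operator $\LL$ is monotone, positively homogeneous and Lipschitz. By the minimax theorem for matrix games, the minimum and maximum can be interchanged. Hence $h$ has a \emph{mini-max selector}, that is, a pair $(\varphi_h,\psi_h)$ of stationary policies with
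\[
\LL^{\varphi_h(\cdot|i),\nu}h(i)\le\LL h(i)\le\LL^{\mu,\psi_h(\cdot|i)}h(i)\qquad\text{for all }i,\mu,\nu .
\]
Equivalently, $\varphi_h(\cdot|i)$ and $\psi_h(\cdot|i)$ are optimal distributions in the dual linear programs
\begin{equation}\label{LP}
\min_{w,\mu}\{w:\LL^{\mu,\delta_b}h(i)\le w\ \ \forall b\in B(i)\},\qquad
\max_{v,\nu}\{v:\LL^{\delta_a,\nu}h(i)\ge v\ \ \forall a\in A(i)\},
\end{equation}
where $\delta_x$ is the unit mass at $x$.

For $r\in\mathbb{R}$, let $W_n^r:=\exp\big(\theta\sum_{t=0}^{n-1}(c(X_t,A_t,B_t)-r)\big)$. Given $Y_n$, the expectation of $e^{\theta c(X_n,A_n,B_n)}h(X_{n+1})$ is $\LL^{\pi_n(\cdot|Y_n),\sigma_n(\cdot|Y_n)}h(X_n)$. Therefore
\begin{equation}\label{step}
\EE_i^{\pi,\sigma}\big[W_{n+1}^rh(X_{n+1})\,\big|\,Y_n\big]\
\begin{cases}
\le W_n^re^{-\theta r}\LL h(X_n)&\text{if player 1 uses $\varphi_h$ at time $n$},\\[2pt]
\ge W_n^re^{-\theta r}\LL h(X_n)&\text{if player 2 uses $\psi_h$ at time $n$}.
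\end{cases}
\end{equation}

\begin{lem}\label{lem-ver}
Let $h$ be strictly positive with $e^{\theta r}h\le\LL h\le e^{\theta s}h$. Then every mini-max selector of $h$ satisfies $J(i,\varphi_h,\sigma)\le s$ and $J(i,\pi,\psi_h)\ge r$ for all $i,\pi,\sigma$.
\end{lem}

\begin{proof}
By \eqref{step}, $W_n^sh(X_n)$ is a supermartingale under $(\varphi_h,\sigma)$, and $W_n^rh(X_n)$ is a submartingale under $(\pi,\psi_h)$. So $\EE_i^{\varphi_h,\sigma}[W_n^s]\le h(i)/\min h$ and $\EE_i^{\pi,\psi_h}[W_n^r]\ge h(i)/\max h$ for all $n$. Insert these bounds in \eqref{J}.
\end{proof}

\begin{ass}[Irreducibility condition]\label{ass}
Every pair of deterministic stationary policies makes $\{X_n\}$ an irreducible Markov chain.
\end{ass}

Under this assumption, for each nonempty proper subset $D$ of $E$,
\begin{equation}\label{entry}
\text{some state $i\notin D$ has $P(D|i,a,b)>0$ for all $a\in A(i)$ and $b\in B(i)$.}
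\end{equation}
Otherwise, choosing a pair $(a,b)$ with $P(D|i,a,b)=0$ at each $i\notin D$ would make $E\setminus D$ closed.

\begin{prop}\label{prop-value}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[\rm(a)] The Shapley equation $\LL h^*=e^{\theta\rho^*}h^*$ has a solution with $\rho^*\in\mathbb{R}$ and $h^*$ strictly positive.
\item[\rm(b)] For any such solution, the game has the constant value $\rho^*$, and $\min c\le\rho^*\le\max c$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Brouwer's theorem says that a continuous self-map of a simplex has a fixed point. Apply it to $h\mapsto(h+\LL h)/(1+\sum_i\LL h(i))$ on $\{h\ge0:\sum_ih(i)=1\}$. The fixed point satisfies $\LL h^*=\lambda h^*$ with $\lambda=\sum_i\LL h^*(i)$. If $D:=\{j:h^*(j)>0\}$ were not all of $E$, the state $i$ in \eqref{entry} would have $\LL h^*(i)>0=\lambda h^*(i)$, which is impossible. So $h^*$ is strictly positive, and hence $\lambda>0$. Put $\rho^*:=\theta^{-1}\ln\lambda$.

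(b) Apply Lemma \ref{lem-ver} with $h=h^*$ and $r=s=\rho^*$, and note that $\min c\le J\le\max c$.
\end{proof}

From now on, $(\rho^*,h^*)$ is any such solution.

\begin{thm}[{\cite[Theorem 3.1]{CGGZ}}]\label{thm-value}
Let Assumption \ref{ass} hold, let $\one$ be the constant function one, and put
\[
\lambda_n:=\big(\max_i\LL^{2^n}\one(i)\big)^{1/2^n},\qquad \zeta_n:=\big(\min_i\LL^{2^n}\one(i)\big)^{1/2^n}.
\]
Then $\theta^{-1}\ln\lambda_n\downarrow\rho^*$ and $\theta^{-1}\ln\zeta_n\uparrow\rho^*$. Consequently, for every $\eps>0$ some $n\ge1$ has $\lambda_n/\zeta_n\le e^{\theta\eps}$, and any such $n$ satisfies $0\le\theta^{-1}\ln\lambda_n-\rho^*\le\eps$.
\end{thm}

\begin{proof}
Applying $\LL^{2^n}$ to $\zeta_n^{2^n}\one\le\LL^{2^n}\one\le\lambda_n^{2^n}\one$ gives $\zeta_n\le\zeta_{n+1}\le\lambda_{n+1}\le\lambda_n$. Applying $\LL^m$ to $h^*/\max h^*\le\one\le h^*/\min h^*$ gives
\[
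e^{m\theta\rho^*}h^*/\max h^*\le\LL^m\one\le e^{m\theta\rho^*}h^*/\min h^*.
\]
Taking $m$th roots with $m=2^n$ shows that $\lambda_n$ and $\zeta_n$ both tend to $e^{\theta\rho^*}$.
\end{proof}

\section{On the computation of $\eps$-saddle points}

We first record that a multiplicative approximation of $h^*$ is enough.

\begin{prop}\label{prop-saddle}
Let Assumption \ref{ass} hold. If $h\le h^*\le e^{\theta\eps}h$, then every mini-max selector of $h$ is an $\eps$-saddle point.
\end{prop}

\begin{proof}
The function $h$ is strictly positive, and
$e^{\theta(\rho^*-\eps)}h\le e^{-\theta\eps}\LL h^*\le\LL h\le\LL h^*\le e^{\theta(\rho^*+\eps)}h$.
Apply Lemma \ref{lem-ver}.
\end{proof}

For a given $\eps>0$, the algorithm of \cite{CGGZ} uses the following objects.

\begin{itemize}
\item[i)] Fix a reference state $i_*$, and scale $h^*$ so that $h^*(i_*)=1$.

\item[ii)] Let $\tau_j:=\inf\{n\ge1:X_n=j\}$. The \emph{irreducibility coefficient} is
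\[
\gamma:=\min_{i,j\in E}\ \inf_{\pi,\sigma}\PP_i^{\pi,\sigma}(\tau_j\le d).
\]
Let $M_c:=\max c-\min c$. As in \cite{CGGZ}, we leave out the trivial case $M_c=0$. We abbreviate
\[
\kappa:=e^{\theta dM_c},\qquad\beta:=(1-\gamma)\kappa .
\]
The condition $\theta<-\ln(1-\gamma)/(dM_c)$, with $-\ln0:=\infty$, says exactly that $\beta<1$. In particular, it forces $\gamma>0$.

\item[iii)] When $\beta<1$, let $N_\eps:=k_\eps d$, where $k_\eps$ is the least integer $k\ge1$ with
\begin{equation}\label{k}
\frac{\kappa\,\beta^k}{1-\beta}<\big(e^{\theta\eps/2}-1\big)\frac\gamma\kappa .
\end{equation}
This is the $k_\eps$ of \cite{CGGZ}. Indeed, it equals $1$ if $\gamma=1$, and for $\gamma<1$ inequality \eqref{k} reads
\[
k>\frac{\ln\gamma+\ln(1-\beta)+\ln(e^{\theta\eps/2}-1)-2\theta dM_c}{\theta dM_c+\ln(1-\gamma)} .
\]

\item[iv)] Let $\rho_\eps$ satisfy $0\le\rho_\eps-\rho^*\le\eps/(2N_\eps)$. Theorem \ref{thm-value} computes such a number. Define $U_0^\eps:=\delta_{i_*}$ and
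\begin{equation}\label{U}
U_{n+1}^\eps(i_*):=1,\qquad U_{n+1}^\eps(i):=e^{-\theta\rho_\eps}\LL U_n^\eps(i)\quad(i\ne i_*).
\end{equation}
\end{itemize}

\begin{thm}[{\cite[Theorem 4.1]{CGGZ}}]\label{thm-main}
Let Assumption \ref{ass} hold, and let $\eps>0$ and $0<\theta<-\ln(1-\gamma)/(dM_c)$. Then:
\begin{itemize}
\item[\rm(a)] $U^\eps_{N_\eps}\le h^*\le e^{\theta\eps}U^\eps_{N_\eps}$.
\item[\rm(b)] Any optimal distributions $\varphi_\eps(\cdot|i)$ and $\psi_\eps(\cdot|i)$, $i\in E$, in the programs \eqref{LP} with $h=U^\eps_{N_\eps}$ form an $\eps$-saddle point.
\end{itemize}
\end{thm}

\begin{proof}
Part (b) follows from (a) and Proposition \ref{prop-saddle}. For (a), write $k=k_\eps$, $N=kd$, $U_n=U_n^\eps$, $W_n=W_n^{\rho^*}$ and $\tau=\tau_{i_*}$. We have $U_0\le h^*$. If $U_n\le h^*$, then $e^{-\theta\rho_\eps}\LL U_n\le e^{-\theta\rho^*}\LL h^*=h^*$, so $U_{n+1}\le h^*$. Thus $U_N\le h^*$, with equality at $i_*$. It remains to bound $h^*(i)$ from above for $i\ne i_*$.

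\medskip
{\bf Step 1: One play of the game.} Start at $i\neq i_*$. Let player 2 always use $\psi_{h^*}$. Let player 1 use $\varphi_{U_{N-n-1}}$ at each time $n<N$, and play arbitrarily afterwards. Write $\PP$ and $\EE$ for this play, and put
\[
S_m:=\EE[W_\tau;\,\tau\le md],\qquad R_m:=\EE[W_{md};\,\tau>md].
\]
By \eqref{step}, $W_nh^*(X_n)$ is a submartingale, so its mean at a bounded stopping time is at least $h^*(i)$. At the time $\tau\wedge md$, since $h^*(i_*)=1$, this gives
\begin{equation}\label{upper}
h^*(i)\le S_m+\|h^*\|R_m\qquad(m\ge0).
\end{equation}
For $n<\tau$ we have $X_n\ne i_*$. So, by \eqref{step} and \eqref{U}, the process $W_n^{\rho_\eps}U_{N-n}(X_n)$ stopped at $\tau\wedge N$ is a nonnegative supermartingale. As $U_n(i_*)=1$ for all $n$, and $0\le N(\rho_\eps-\rho^*)\le\eps/2$, we get
\begin{equation}\label{lower}
U_N(i)\ge\EE[W_\tau^{\rho_\eps};\,\tau\le N]\ge e^{-\theta\eps/2}S_k .
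\end{equation}

{\bf Step 2: Inequality \eqref{upper} at $m=1$ and at $m=k$.} Whatever the history, the next $d$ steps visit $i_*$ with probability at least $\gamma$. Hence $\PP(\tau>md)\le(1-\gamma)^m$. Also $|c-\rho^*|\le M_c$, so $\kappa^{-n/d}\le W_n\le\kappa^{n/d}$. Therefore
\[
\gamma/\kappa\le S_1\le\kappa,\qquad R_m\le\beta^m .
\]
With $m=1$, \eqref{upper} gives $h^*(i)\le\kappa+\beta\|h^*\|$. This holds for every $i\ne i_*$, and trivially for $i_*$, so $\|h^*\|\le\kappa/(1-\beta)$. Now take $m=k$ in \eqref{upper}, and use in turn \eqref{k}, the bound $\gamma/\kappa\le S_1\le S_k$, and \eqref{lower}:
\[
h^*(i)\le S_k+\frac{\kappa\,\beta^k}{1-\beta}
\le S_k+\big(e^{\theta\eps/2}-1\big)\frac\gamma\kappa
\le e^{\theta\eps/2}S_k
\le e^{\theta\eps}U_N(i).\qedhere
\]
\end{proof}

Algorithm 2 of \cite{CGGZ} replaces $\gamma$ by a constant adapted to the reference state. The same proof covers it, for any choice of $i_*$.

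\begin{cor}[{\cite[Corollary 4.1]{CGGZ}}]\label{cor-eta}
Let $V_0:=\one$ and $V_{n+1}(i):=\max_{a,b}\sum_{j\ne i_*}P(j|i,a,b)V_n(j)$, and put $\eta:=1-\max_iV_d(i)$. Theorem \ref{thm-main} remains true with $\eta$ in place of $\gamma$, both in the range of $\theta$ and in the definitions of $\beta$ and $k_\eps$.
\end{cor}

\begin{proof}
Conditioning on the first transition shows by induction that $\PP_i^{\pi,\sigma}(\tau_{i_*}>n)\le V_n(i)$ for all $i,\pi,\sigma$. Thus $\eta$ is a lower bound for all the probabilities $\PP_i^{\pi,\sigma}(\tau_{i_*}\le d)$, and this is the only property of $\gamma$ used above.
\end{proof}

\section{On arbitrary risk-sensitive parameters}

This section is not needed for the preceding results. It shows that the iteration \eqref{U} works for every $\theta>0$ once the number of steps is changed.

\begin{thm}\label{thm-all}
Let Assumption \ref{ass} hold. Then $\gamma>0$. For any $\theta>0$ and $\eps>0$, statements {\rm(a)} and {\rm(b)} of Theorem \ref{thm-main} hold if $N_\eps$, also in {\rm iv)}, is taken to be $kd$ for an integer $k\ge1$ with
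\begin{equation}\label{k-all}
(1-\gamma^2/\kappa^2)^k\le1-e^{-\theta\eps/2}.
\end{equation}
\end{thm}

\begin{proof}
Positivity of $\gamma$ comes from the usual layering of states, as in \cite[Proposition 3.2]{CGGZ}. Let $p$ be the least positive transition probability, and fix $j\in E$. Put $D_0:=\{j\}$, and obtain $D_m$ from $D_{m-1}$ by adding one state given by \eqref{entry}, so that $D_{d-1}=E$. By induction on $m$, a play started in $D_m$ is at $j$ at one of the times $0,\dots,m$ with probability at least $p^m$, under any policies. Applying this from time $1$ gives $\gamma\ge p^{d-1}$.

Under $(\varphi_{h^*},\psi_{h^*})$, the process $W_n^{\rho^*}h^*(X_n)$ is a martingale by \eqref{step}. Starting it at $i_*$ and stopping at $\tau_j\wedge d$ gives $1\ge(\gamma/\kappa)h^*(j)$. Hence $\|h^*\|\le\kappa/\gamma$.

Return to the proof of Theorem \ref{thm-main}. Up to the end of Step 1, it uses neither $\beta<1$ nor \eqref{k}. So $U_N\le h^*$, and \eqref{upper} and \eqref{lower} hold for each $i\ne i_*$. Conditioning on $Y_{md}$ and then using \eqref{upper}, we obtain
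\[
S_{m+1}-S_m=\EE[W_\tau;\,md<\tau\le(m+1)d]\ge\frac\gamma\kappa R_m\ge\frac{\gamma^2}{\kappa^2}\big(h^*(i)-S_m\big).
\]
That is, $h^*(i)-S_{m+1}\le(1-\gamma^2/\kappa^2)(h^*(i)-S_m)$. Since $S_0=0$, condition \eqref{k-all} yields $S_k\ge e^{-\theta\eps/2}h^*(i)$, and \eqref{lower} gives $h^*(i)\le e^{\theta\eps}U_N(i)$. This proves (a), and (b) follows from Proposition \ref{prop-saddle}.
\end{proof}

\end{document}
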